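# Closed Loop Guarantees for Learned Optimal Feedback, Polynomial in the Dimension and the Open Loop Conditioning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A neural network fitted to optimal trajectories can have small test error, reproduce the linear quadratic regulator at the goal, and still fail in closed loop. We study how small the error must be to exclude this for most initial states. The setting is infinite horizon stabilization of smooth control-affine systems with stabilizable linearization, positive definite state cost, quadratic control cost, no input constraints, and a regular density of initial states. Our bounds are polynomial in a condition number which collects the dimension, bounds on the problem data, and the sensitivity of the open loop equations. The optimal feedback may be discontinuous. We first prove that most optimal trajectories are surrounded by a tube of inverse polynomial radius in which the value function is smooth. For networks anchored to the regulator, we deduce that accuracy along an optimal trajectory implies convergence and near-optimal cost, up to a small exceptional probability, once error times curvature is below an inverse polynomial. This criterion is sharp up to polynomial factors, and curvature cannot be replaced by a Lipschitz constant. After local averaging and clipping, inverse polynomial test error suffices for every bounded network, with no regularity assumption.

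## I. INTRODUCTION

Supervised learning offers a way around grid-based solution of the Hamilton-Jacobi-Bellman (HJB) equation. One solves open loop optimal control problems (OCPs) from sampled initial states and fits a model, usually a neural network (NN), to the solutions [1], [2]. The method rests on the premise that a good fit makes a good controller. In high dimensions this premise is useful only if the required accuracy is not exponential in the dimension.

Nakamura-Zimmerer, Gong, and Kang [3] observed that accurate NNs often fail to stabilize. Their "Jacobian" and "matrix" *QRnet* architectures recover the linear quadratic regulator (LQR) at the goal, which guarantees local stability. They left open why accurate models fail, and how far such architectures help away from the goal.

Two obstacles stand in the way of an answer. First, test error is measured on optimal trajectories, which the NN-controlled system leaves. Gronwall's inequality bounds the deviation, but with a factor exponential in the Lipschitz constant of the NN. Second, the optimal feedback need not be continuous [4], [5], so the NN may be forced to be steep. Kunisch and Vásquez-Varas [5], [6] prove convergence of smooth and learned feedback laws for nonsmooth value functions. In the semiconcave case, the estimates of [5] use semiconcave approximations and contain a factor exponential in the dimension.

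Imitation learning faces the first obstacle too. Simchowitz, Pfrommer, and Jadbabaie [7] show that errors can grow exponentially with the horizon unless, for example, the expert data are well spread. Other remedies use derivative data [8] or noise injected during data collection [9]. These positive results assume a smooth expert with an incrementally stable closed loop. An optimal feedback need not have either property.

In this paper we derive the necessary smoothness, stability, and spread from optimality itself. We consider the unconstrained control-affine OCPs of Section II, and "polynomial" refers to the condition number defined there and the inverse failure probability. We prove the following.

1. The optimal feedback has polynomially bounded first and second derivatives in a tube of inverse polynomial radius around most optimal trajectories (Theorem 1).
2. Consider an NN anchored to LQR, such as an unmodified *QRnet*, whose first two derivatives are bounded by $\Lambda$. It is unlikely to be $\varepsilon$-accurate on an optimal trajectory and yet fail from the same initial state, provided $\varepsilon\Lambda$ is below an inverse polynomial (Theorem 2).
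3. After averaging and clipping, every bounded measurable model with sufficiently small inverse polynomial test error succeeds from most initial states (Theorem 3).
4. Without averaging, a controller with polynomial Lipschitz constant and exponentially small test error can fail from nearly all initial states (Theorem 4).

The proof of Theorem 1 combines two known ideas. That a lower supporting paraboloid forces local smoothness of a value function is due to Cannarsa and Frankowska [10]. Measuring contact sets of paraboloids is the Alexandrov-Bakelman-Pucci method, as used in [11]. Our contribution is polynomial control of the constants along entire trajectories, which complements results on the size of the singular set in fixed dimension [12], [13]. The passage from small errors to small derivative errors also appears in [7], [9], and perturbing the input of a learned policy appears in [14].

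Section II fixes the setting and Section III states the guarantees. Section IV gives a bound on the amount of training data. Section V contains examples, including the sharpness results, and Section VI concludes. The main proofs are in the Appendix.

## II. PROBLEM SETTING

We consider the OCP

$$
\begin{cases}
\underset{u(\cdot)}{\text{minimize}} & \displaystyle\int_0^\infty \mathcal L(x,u)\,dt,\qquad \mathcal L(x,u)=q(x)+|u|^2,\\[2mm]
\text{subject to} & \dot x=f(x)+G(x)u,\qquad x(0)=x_0,
\end{cases}\tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and smooth $f,G,q$. A positive definite control weight can be absorbed into $G$. Vector norms are Euclidean, matrices and derivatives carry operator norms, and $B(x,r)$ is an open ball. Let $V$ be the value function.

Throughout we assume the following.

- We have $f(0)=0$, and the linearization at the origin is stabilizable.
- We have $q(0)=0$, $D^2q(0)$ is positive definite, and $\inf_{|x|\ge r}q>0$ for every $r>0$.
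- The initial state has a density $\rho_0$ supported on a compact set $\mathbb X$.
- An optimal control exists from every point of an open neighborhood $\mathbb X^+$ of $\mathbb X$. All these optimal controls and trajectories are uniformly bounded, and the trajectories converge to zero uniformly.

Optimal controls are not assumed to be unique. The minimized Hamiltonian is

$$H(x,\lambda)=q(x)+\lambda\cdot f(x)-\tfrac14|G(x)^T\lambda|^2 .$$

Where $V$ is differentiable, put $u^*(x)=-\frac12G(x)^T\nabla V(x)$. Wherever the HJB equation $H(x,\nabla V)=0$ holds, completing the square gives

$$\mathcal L(x,u)+\nabla V(x)\cdot\big(f(x)+G(x)u\big)=|u-u^*(x)|^2.\tag{2}$$

We use the classical local theory ([15] and the stable manifold theorem). Near the origin $V$ is smooth, has positive definite Hessian, and solves the HJB equation. Moreover $u^*(x)=-Kx+O(|x|^2)$, where $K$ is the LQR gain, and the sets $\{V<v\}$ shrink to the origin as $v\downarrow0$.

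### A. ANCHORED FEEDBACK

Fix a cost tolerance $\delta\in(0,1]$. Choose any $\mu\geq 1$ large enough that

$$|u+Kx|\le\mu|x|^2\tag{3}$$

holds for $u=u^*(x)$ near the origin and along all optimal trajectories from $\mathbb X^+$. Then choose $\Omega=\{V<v_0\}$ so small that the local theory and (3) apply on its closure, and

$$8\mu^2|x|^4\le\delta q(x)\qquad\text{on }\Omega.$$

Finally choose $T$ so that $V(x(T))\le v_0/2$ on all optimal trajectories from $\mathbb X^+$.

We call a locally Lipschitz feedback $\widehat u$ *anchored* if $|\widehat u(x)+Kx|\le\mu|x|^2$ on $\Omega$. Without saturation, the $u_{\rm Jac}$-*QRnet* and $u_{\rm mat}$-*QRnet* of [3] are

$$
\begin{aligned}
\widehat u(x)&=-Kx+\mathcal N(x)-\mathcal N(0)-D\mathcal N(0)x,\\
\widehat u(x)&=-Kx+[\mathcal N(x)-\mathcal N(0)]x .
\end{aligned}\tag{4}
$$

With $\mathcal C^2$ activations, both are anchored as soon as $2\mu$ bounds $D^2\widehat u$ on the convex hull of $\Omega$.

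For an anchored feedback, $|\widehat u-u^*|^2\le4\mu^2|x|^4\le\delta\mathcal L/2$ on $\Omega$. By (2), $\dot V\le-(1-\delta/2)\mathcal L$ there. Hence

$$\text{from every }x\in\Omega\text{ the closed loop converges to }0\text{ at cost at most }(1+\delta)V(x).\tag{5}$$

### B. THE CONDITION NUMBER

On $[0,T]$, an optimal trajectory from $\mathbb X^+$ minimizes the running cost plus $V(x(T))$, and $V$ is smooth near its endpoint. Pontryagin's principle therefore gives a costate with

$$\dot x=H_\lambda,\qquad\dot\lambda=-H_x,\qquad\lambda(T)=\nabla V(x(T)),\qquad u=-\tfrac12G^T\lambda.\tag{6}$$

The Hamiltonian is conserved and vanishes at time $T$, so $H=0$ along the trajectory.

A *condition number* is a number $\Gamma\ge\max\{2,n,T,\mu\}$ such that $\mathbb X^+$ contains the closed $1/\Gamma$-neighborhood of $\mathbb X$ and the following hold. Conditions (C1)–(C3) refer to every optimal trajectory from $\mathbb X^+$, on $[0,T]$.

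- **(C1)** We have $|x(t)|,|\lambda(t)|\le\Gamma$. Within distance $1/\Gamma$ of $x(t)$, the functions $f,G,q$ and their derivatives up to order three are bounded by $\Gamma$.
- **(C2)** We have $B(x(T),1/\Gamma)\subset\Omega$. The derivatives of $V$ up to order three are bounded by $\Gamma$ on $\Omega$.
- **(C3)** Linearize along the trajectory both the state equation, with the control held fixed, and the differential equations in (6). Their transition matrices between any two times, forward or backward, have norm at most $\Gamma$.
- **(C4)** The function $\log\rho_0$ is $\Gamma$-Lipschitz on $\mathbb X$, and $\mathbb P[\operatorname{dist}(x_0,\partial\mathbb X)\le r]\le\Gamma r$ for all $r>0$.

Condition (C4) admits uniform distributions on boxes and balls. Under our standing assumptions, (C1)–(C3) hold for some finite $\Gamma$. They impose no smoothness on $V$ outside $\Omega$. In particular (C3) concerns initial value problems, so it permits conjugate points.

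Suppose the coefficient matrices in (C3) are bounded by $L$, and $V(x(t))\le Ce^{-\alpha t}$ on optimal trajectories. Then we may take $T=\alpha^{-1}\log(2C/v_0)$, and the transition matrices are bounded by

$$e^{LT}=(2C/v_0)^{L/\alpha}.\tag{7}$$

The level $v_0$ can be taken proportional to $\delta/\mu^2$. Thus $\Gamma$ is polynomial in $n$, $\mu$, and $1/\delta$ for families in which $L/\alpha$ stays bounded and the other constants are polynomial in $n$.

### C. TEST ERROR AND SUCCESS

Theorem 1 implies that the optimal pair $(x(\cdot),u(\cdot))$ is unique for almost every $x_0$. For a model $\mathcal N$, define the error on one trajectory and the mean squared test error by

$$e_{\mathcal N}(x_0)=\Big(\int_0^T|\mathcal N(x(t))-u(t)|^2dt\Big)^{1/2},\qquad\mathcal E(\mathcal N)=\mathbb E\big[e_{\mathcal N}(x_0)^2\big].$$

These use only the controls on unperturbed optimal trajectories.

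Fix $\eta\in(0,1)$. A feedback *succeeds* at $x_0$ if its closed loop trajectory converges to zero with infinite horizon cost at most

$$(1+\delta)V(x_0)+\eta.$$

Otherwise it *fails* at $x_0$.

## III. CLOSED LOOP GUARANTEES

### A. REGULARITY AROUND MOST OPTIMAL TRAJECTORIES

Write $b^*=f+Gu^*$ for the optimal closed loop vector field.

**Theorem 1 (Polynomial tubes of smoothness):**
There is an absolute constant $c_0\ge1$ with the following property. In the setting of Section II, put

$$Z=(\Gamma/\eta)^{c_0}.\tag{8}$$

There is a compact set $\mathbb S\subset\mathbb X$ with $\mathbb P[x_0\in\mathbb S]\ge1-\eta/4$ such that, for every $x\in\mathbb S$ and $t\in[0,T]$:

1. The ball $B_x=B(x,1/Z)$ lies in $\mathbb X$, and each $y\in B_x$ has a unique optimal trajectory $\Phi_t(y)$.
2. The map $\Phi_t$ is a diffeomorphism from $B_x$ onto an open set containing $B(\Phi_t(x),Z^{-2})$. The first and second derivatives of $\Phi_t$ and its inverse are bounded by $Z$.
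3. On $\Phi_t(B_x)$, the function $V$ is smooth and $\nabla V$ is the costate. The first and second derivatives of $u^*$ and $b^*$ are bounded by $Z$ there.

From now on $Z$ denotes the number (8). Note that $Z\ge\max\{2,n,T,\Gamma,1/\eta\}$.

### B. UNMODIFIED NETWORKS

The next result applies directly to the architectures (4), with $\mu$ chosen as in Section II-A.

**Theorem 2 (Error times curvature):**
In the setting of Section II, let $\widehat u$ be an anchored $\mathcal C^2$ feedback. Suppose its first and second derivatives are bounded by $\Lambda\ge1$ along the optimal trajectories from $\mathbb X$, up to time $T$. If $\varepsilon>0$ satisfies

$$\varepsilon\Lambda\le Z^{-38},\tag{9}$$

then

$$\mathbb P\big[e_{\widehat u}(x_0)\le\varepsilon\ \text{ and }\ \widehat u\text{ fails at }x_0\big]\le\eta .$$

The failure probability is therefore at most $\eta$ plus the proportion of test trajectories with error above $\varepsilon$. This form matters when $u^*$ has jumps. A smooth NN is necessarily inaccurate near a jump, and the theorem charges it only for the proportion of trajectories affected.

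### C. ARBITRARY NETWORKS

The dependence on $\Lambda$ can be removed after training. Given a bounded measurable $\mathcal N:\mathbb R^n\to\mathbb R^m$, let $\mathcal N_\sigma(x)$ be its average over $B(x,\sigma)$. Let $\Pi_r$ be the projection onto the closed ball of radius $r$ about the origin of $\mathbb R^m$. Define

$$\widehat u(x)=-Kx+\Pi_{\mu|x|^2}\big(\mathcal N_\sigma(x)+Kx\big).\tag{10}$$

This feedback is locally Lipschitz and anchored, and it has Jacobian $-K$ at the origin. By (5), its region of attraction contains $\Omega$ whatever $\mathcal N$ is.

**Theorem 3 (Test error suffices after averaging):**
In the setting of Section II, let $0<\sigma\le Z^{-10}$. For every bounded measurable $\mathcal N$, the feedback (10) satisfies

$$\mathbb P[\widehat u\text{ fails at }x_0]\le\eta+\frac{2\,\mathcal E(\mathcal N)}{\sigma^4}.$$

The same holds if $\mathcal N_\sigma$ is replaced by a locally Lipschitz function within $\sigma^2$ of it on $\{|x|\le\Gamma\}$.

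In particular, with $\sigma=Z^{-10}$, a test error of $Z^{-41}$ gives failure probability at most $3\eta$. No bound on the weights or derivatives of $\mathcal N$ is needed. The last sentence of the theorem allows the average to be computed approximately.

## IV. MODEL TRAINING

Theorem 3 reduces feedback design to regression. Let $\mathcal F$ be a finite class of measurable models with outputs bounded by $\Gamma^2$. For example, clipped NNs with $p$ parameters of $b$ bits each have $\log|\mathcal F|\le pb$. Draw $N_{\rm train}$ independent initial states from $\rho_0$, and let $\mathcal N\in\mathcal F$ minimize the sample mean of $e_{\mathcal N}^2$.

**Corollary 1 (Polynomially many trajectories):**
In the setting of Section II, let $\sigma=Z^{-10}$ and $\beta\in(0,1)$. Suppose that some member of $\mathcal F$ has test error at most $\eta\sigma^4/4$, and that

$$N_{\rm train}\ge512\,\Gamma^{10}\eta^{-2}\sigma^{-8}\log(2|\mathcal F|/\beta).$$

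Then, with probability at least $1-\beta$ over the training data, the feedback (10) has failure probability at most $2\eta$.

*Proof:* By (C1) and (6), each loss $e_{\mathcal N}^2$ lies in $[0,4\Gamma^5]$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all sample means are within $\eta\sigma^4/8$ of their expectations. The minimizer then has $\mathcal E(\mathcal N)\le\eta\sigma^4/2$, and Theorem 3 applies. ∎

## V. EXAMPLES AND SHARPNESS

### A. A WELL-CONDITIONED FAMILY WITH MANY OPTIMAL BRANCHES

Take $\dot x=u$ in $\mathbb R^2$ and $q(x)=|x|^2+A\psi(x)$. Here $\psi\ge0$ is a smooth radial bump about $(1,0)$, positive at its center and supported within distance $1/2$.

Crossing the bump along the axis costs at least a constant times $\sqrt A$, whereas the cost of a detour does not depend on $A$. For large $A$, an optimal trajectory from $(2,0)$ therefore leaves the axis, and its mirror image is optimal too.

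Fix such an $A$, take $N$ independent copies with additive cost, and sample uniformly from $[-3,3]^{2N}$. The linearized equations are block diagonal, so $L$ and $\alpha$ in (7) do not depend on $N$. Neither does $\mu$, because $\sum_i|x^{(i)}|^4\le|x|^4$. Hence $\Gamma$ is polynomial in $n=2N$ and $1/\delta$, although some initial states have at least $2^N$ optimal trajectories.

### B. CURVATURE CANNOT BE REPLACED BY SLOPE

**Theorem 4 (Accurate controllers that fail):**
There is an absolute constant $c$ such that the following holds for all integers $n,k\ge2$. Consider $\dot x=u$ in $\mathbb R^n$ with $q(x)=|x|^2$ and $\delta=\mu=1$. There are an initial density with $\Gamma\le n^c$ and a smooth feedback $\widehat u$, equal to LQR on the unit ball, such that:

1. On $\{|x|\le5\sqrt n\}$, which contains all optimal trajectories from $\mathbb X$, we have $\|D\widehat u\|\le(nk)^c$ and $\|D^2\widehat u\|\le(nk)^c3^k$.
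2. We have $e_{\widehat u}(x_0)\le(nk)^c3^{-k}$ with probability at least $1-k(4/5)^{n-1}$, and $\mathcal E(\widehat u)\le(nk)^c\big(9^{-k}+(4/5)^n\big)$.
3. With probability at least $1-1/n$, the closed loop converges to a nonzero equilibrium.

Take $k=n$. The product of error and curvature is then at most polynomial in $n$, and the conclusion of Theorem 2 fails. Thus $\Lambda$ in (9) cannot be replaced by $\Lambda^{1-a}$ for any fixed $a>0$, or by any polynomial in the Lipschitz constant. This remains so whatever fixed power of $Z$ is used. The example also shows that the averaging in Theorem 3 cannot simply be replaced by anchoring the raw model.

### C. THE SENSITIVITY CONDITION CANNOT BE DROPPED

Take $\dot s=u_1$, $\dot y=u_2$, and $q=s^2+A^2y^2$ with $A$ large, so that $u^*=(-s,-Ay)$. Sample uniformly from $[3,4]\times[1,2]$. All requirements on $\Gamma$ except (C3) hold with a polynomial in $A$.

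Let $b\ge0$ be smooth and supported in $(1,2)$, with $\int b(s)\,ds/s=2$. Put

$$\widehat u=\big(-s,\ A(b(s)-1)y\big).$$

This feedback is anchored, with $\Lambda=O(A)$. Its error on every optimal trajectory is $O(A(2/3)^A)$, because $y\le2(2/3)^A$ once $s\le2$. In closed loop, however, $y\ge(e^2/4)^A$ when $s=1$. The cost is exponentially large from every initial state.

This is a second cause of failure. Fast optimal modes flatten the data and hide the slope of the model across them. It is closely related to the mechanism in [7].

## VI. CONCLUSION

For the OCPs of Section II, anchoring to LQR reduces closed loop success to tracking over a finite time. Optimality makes this tracking problem well behaved for most initial states, even when the optimal feedback is discontinuous. An accurate anchored NN can then fail with substantial probability only if its curvature or the condition number is large relative to its accuracy. Averaging removes the first possibility. Table 1 summarizes the results.

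| model | accuracy | outcome |
|---|---|---|
| anchored, two derivatives bounded by $\Lambda$ | $e\le Z^{-38}/\Lambda$ on most trajectories | succeeds from most states |
| bounded measurable, deployed as (10) with $\sigma=Z^{-10}$ | $\mathcal E\le Z^{-41}$ | succeeds from most states |
| anchored, polynomial Lipschitz constant | $\mathcal E$ exponentially small in $n$ | can fail from most states |

Table 1: Test accuracy and closed loop behavior, with $Z$ as in (8).

The results have limits. We do not show that a small NN attains the required accuracy, or that training finds it. The exponents are not optimized and do not give practical thresholds. Hard input bounds and lower-dimensional families of initial states are not covered, and stiff systems can have exponentially large $\Gamma$. In particular, we do not obtain polynomial guarantees for the two benchmarks of [3] as posed there. Extending the tube estimates to saturated controls is a natural next step.

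## APPENDIX: PROOFS

Call a quantity *moderate* if it is at most $(\Gamma/\eta)^c$ for an absolute constant $c$. Call a radius *admissible* if its reciprocal is moderate. All such bounds below are uniform in the initial state and in $t\in[0,T]$.

**Lemma 1 (Local flow bounds):**
Let $\bar z$ solve $\dot z=F(t,z)$ on $[0,T]$, and let $A\ge\max\{2,T\}$. Suppose that $\|D_z^2F\|\le A$ within distance $1/A$ of $\bar z(t)$, and that all transition matrices along $\bar z$ have norm at most $A$. Then the flow from any time $s$ to any time $t$ is defined on $B(\bar z(s),A^{-7})$. Its first and second derivatives are bounded there by $2A$ and $8A^5$.

*Proof:* Consider a solution on an interval where it stays within $A^{-4}$ of $\bar z$. Along it, $D_zF$ differs from its value on $\bar z$ by at most $A^{-3}$. Let $Y$ be the largest norm of its transition matrices. Variation of constants gives $Y\le A+TA\cdot A^{-3}Y$, so $Y\le2A$.

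By continuation, solutions from the stated ball stay within $2A^{-6}<A^{-4}$ of $\bar z$. The second variational equation then bounds the second derivative by $TA(2A)^3$. ∎

By (C1) and (C3), Lemma 1 applies with $A$ a fixed power of $\Gamma$. It applies both to the Hamiltonian system and to the state equation driven by a fixed optimal control.

**Lemma 2 (Upper supports):**
There is a moderate $M\ge\Gamma$ such that, along every optimal trajectory from $\mathbb X^+$, for $t\in[0,T]$ and $|y-x(t)|\le1/M$,

$$V(y)\le V(x(t))+\lambda(t)\cdot(y-x(t))+\tfrac M2|y-x(t)|^2.\tag{11}$$

*Proof:* Start from $y$ at time $t$, apply the control of the given trajectory until time $T$, and continue optimally. The resulting cost $W(y)$ is at least $V(y)$, with equality at $x(t)$. By Lemma 1, (C1), and (C2), $W$ has a moderate Hessian on a ball of admissible radius. The costate equation gives $\nabla W(x(t))=\lambda(t)$. Taylor's formula proves (11). ∎

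Applying (11) with $t=0$ at both of two nearby points shows that $V$ is continuous on $\mathbb X^+$.

### A. PROOF OF THEOREM 1

*Step 1: the set $\mathbb S$.* Put

$$\kappa=\frac{40\Gamma M}{\eta},\qquad r_0=\frac{3\Gamma}{\kappa}\le\frac1{2M},\qquad\mathbb X_0=\{z\in\mathbb X:\operatorname{dist}(z,\partial\mathbb X)\ge2r_0\}.$$

For $z\in\mathbb X_0$, minimize $V(y)+\frac\kappa2|y-z|^2$ over $|y-z|\le1/M$. Let $\mathbb S$ be the set of all minimizers as $z$ varies. It is compact, because $V$ is continuous.

If $x$ is a minimizer for $z$, then (11) gives

$$\tfrac\kappa2|x-z|^2\le V(z)-V(x)\le(\Gamma+\tfrac12)|x-z|.$$

Thus $|x-z|\le r_0$ and $B(x,r_0)\subset\mathbb X$. With $p=\kappa(z-x)$, minimality yields

$$V(y)\ge V(x)+p\cdot(y-x)-\tfrac\kappa2|y-x|^2\qquad\text{for }|y-x|\le\tfrac1{2M}.\tag{12}$$

In Steps 2–4, fix $x\in\mathbb S$ and an optimal trajectory $(x(t),\lambda(t))$ from it. Comparing (11) and (12) gives $\lambda(0)=p$.

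*Step 2: transporting the lower support.* For $y$ near $x(t)$, run the state equation backward from $y$ with the fixed optimal control. Let $y_0(y)$ be the state at time zero, and $C(y)$ the running cost on $[0,t]$. Dynamic programming and (12) give

$$V(y)\ge V(y_0)-C(y)\ge V(x)+p\cdot(y_0-x)-\tfrac\kappa2|y_0-x|^2-C(y),$$

with equality at $y=x(t)$. By Lemma 1, this holds on a ball of admissible radius, on which the right side has a moderate Hessian. By (11), its gradient at $x(t)$ must be $\lambda(t)$. So for some moderate $\kappa_1\ge M$,

$$V(y)\ge V(x(t))+\lambda(t)\cdot(y-x(t))-\tfrac{\kappa_1}2|y-x(t)|^2\tag{13}$$

whenever $|y-x(t)|\le1/\kappa_1$.

Let $(x',\lambda')$ be the state and costate at time $t$ of any optimal trajectory from $\mathbb X^+$. Suppose $|x'-x(t)|<\tau\le1/(2\kappa_1)$. For a unit vector $v$, put $y=x'+\tau v$. Applying (11) first at $x'$ and then at $x(t)$ gives

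$$V(y)\le V(x(t))+\lambda(t)\cdot(x'-x(t))+\tau\lambda'\cdot v+M\tau^2 .$$

Together with (13), this yields $(\lambda(t)-\lambda')\cdot v\le(2\kappa_1+M)\tau$. Letting $\tau\downarrow|x'-x(t)|$, we obtain

$$|\lambda'-\lambda(t)|\le3\kappa_1|x'-x(t)|\qquad\text{if }|x'-x(t)|<\tfrac1{2\kappa_1}.\tag{14}$$

*Step 3: smoothness of the initial costate.* Let $(X_t,Y_t)$ be the Hamiltonian flow, and define the shooting residual

$$F(y,\pi)=Y_T(y,\pi)-\nabla V(X_T(y,\pi)).$$

By Lemma 1 and (C2), $F$ is smooth with moderate first and second derivatives on a ball of admissible radius about $(x,p)$. By (6), it vanishes at every optimal initial pair in that ball.

The matrix $DF(x,p)$ is the product of $[-D^2V(x(T)),\ I]$ and a transition matrix. By (C3), it has a right inverse of norm at most $\Gamma$. Its kernel therefore has dimension $n$.

Given $\xi\in\mathbb R^n$, choose optimal initial costates $p_\tau$ at $x+\tau\xi$. By (14), the quotients $(p_\tau-p)/\tau$ have a limit point $\pi$ as $\tau\downarrow0$, with $|\pi|\le3\kappa_1|\xi|$. The pair $(\xi,\pi)$ lies in the kernel. Hence the kernel is the graph of a matrix $P$ with $\|P\|\le3\kappa_1$.

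If $DF(x,p)(\xi,\pi)=w$, then $D_\pi F(x,p)(\pi-P\xi)=w$. Using the right inverse, we find

$$\|D_\pi F(x,p)^{-1}\|\le4\kappa_1\Gamma.$$

Choose a ball $\mathbb B$ of admissible radius about $(x,p)$ on which $D_\pi F$ differs from its central value by at most $1/(8\kappa_1\Gamma)$. Then $F(y,\cdot)$ is injective on each slice of $\mathbb B$, and $\|(D_\pi F)^{-1}\|\le8\kappa_1\Gamma$ on $\mathbb B$.

By (14), for $y$ within an admissible distance of $x$, *every* optimal initial pair $(y,\pi)$ lies in $\mathbb B$. The optimal initial costate $p(y)$, and thus the optimal trajectory, is therefore unique. By the implicit function theorem $p(y)$ is smooth. Differentiating $F(y,p(y))=0$ twice shows that its first and second derivatives are moderate. The same follows for

$$\Phi_t(y)=X_t(y,p(y)),\qquad\Psi_t(y)=Y_t(y,p(y)).$$

*Step 4: smoothness along the trajectory.* Inequality (14) gives $|D\Psi_t(x)\xi|\le3\kappa_1|D\Phi_t(x)\xi|$. The pair $(D\Phi_t(x)\xi,D\Psi_t(x)\xi)$ solves the linearized Hamiltonian system. The backward bound in (C3) thus yields

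$$|\xi|\le\Gamma(1+3\kappa_1)|D\Phi_t(x)\xi|.$$

So $D\Phi_t(x)^{-1}$ is moderate. Since $D^2\Phi_t$ is moderate too, the inverse function theorem applies on a ball of admissible radius about $x$. There $\Phi_t$ is a diffeomorphism, and its inverse has moderate first and second derivatives. Its image contains a ball of admissible radius about $x(t)$.

Apply (11) at both of two nearby points of this image. Since $\Psi_t\circ\Phi_t^{-1}$ is continuous, $V$ is differentiable on the image, with

$$\nabla V=\Psi_t\circ\Phi_t^{-1}.$$

Thus $V$ is smooth there. By (C1), the first and second derivatives of $u^*$ and $b^*$ are moderate.

Choose $c_0$ so that $Z$ exceeds all these bounds and the reciprocals of all the radii used, including $r_0$. The inverse of $\Phi_t$ is then $Z$-Lipschitz on $B(x(t),Z^{-2})$ and maps this ball into $B_x$. This proves assertions 1–3.

*Step 5: the probability of $\mathbb S$.* The map $R(y)=y+\nabla V(y)/\kappa$ is smooth near $\mathbb S$. By Step 1, it maps $\mathbb S$ onto $\mathbb X_0$ and moves each point of $\mathbb S$ by at most $r_0$.

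By (11) and (12), $-\kappa I\le D^2V\le MI$ on $\mathbb S$. Hence $0\le\det DR\le e^{nM/\kappa}$ there. The area formula and (C4) give

$$1-2\Gamma r_0\le\int_{\mathbb X_0}\rho_0\le\int_{\mathbb S}(\rho_0\circ R)\det DR\le e^{\Gamma r_0+nM/\kappa}\int_{\mathbb S}\rho_0 .$$

We have $\Gamma r_0\le3\eta/40$ and $nM/\kappa\le\eta/40$. Therefore

$$\mathbb P[x_0\in\mathbb S]\ge1-3\Gamma r_0-nM/\kappa\ge1-\eta/4.\qquad∎$$

### B. A TRACKING LEMMA

**Lemma 3 (Tracking implies success):**
Let $x\in\mathbb S$, let $\widehat u$ be anchored, and let $0<r\le Z^{-6}$. Suppose that for all $t\in[0,T]$,

$$|\widehat u(y)-u^*(y)|\le h(t)\quad\text{on }B(\Phi_t(x),r),\qquad\text{where }\|h\|_{L^2(0,T)}\le rZ^{-6}.$$

Then $\widehat u$ succeeds at $x$.

*Proof:* Let $\widehat x$ be the closed loop trajectory from $x$, and put $d(t)=\widehat x(t)-\Phi_t(x)$. As long as $|d|<r$,

$$\dot d=Db^*(\Phi_t(x))\,d+\omega(t),\qquad|\omega(t)|\le\tfrac Z2r^2+Zh(t).$$

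The transition matrix of the linear part is $D\Phi_t(x)D\Phi_s(x)^{-1}$, which has norm at most $Z^2$. Since $d(0)=0$ and $T\le Z$,

$$|d(t)|\le Z^4\big(\tfrac12r^2+\|h\|_{L^2}\big)\le\tfrac32Z^{-2}r<r.$$

So $|d|<r$ throughout $[0,T]$, and $\widehat x(T)\in\Omega$ by (C2).

Inside the tube $V$ is smooth and solves the HJB equation. Integrating (2) gives

$$\int_0^T\mathcal L\,dt+V(\widehat x(T))\le V(x)+\|h\|_{L^2}^2.$$

By (5), the trajectory converges to zero with total cost at most $(1+\delta)(V(x)+\|h\|^2_{L^2})$. Finally, $2\|h\|_{L^2}^2\le2Z^{-24}\le\eta$. ∎

### C. PROOF OF THEOREM 2

Put $w=\widehat u-u^*$. Its first and second derivatives are at most $2\Lambda Z$ on the tubes of Theorem 1. On the open set $\mathbb O=\bigcup_{x\in\mathbb S}B_x$, define

$$E:\mathbb O\to L^2(0,T;\mathbb R^m),\qquad E(y)(t)=w(\Phi_t(y)).$$

Then $\|E(y)\|=e_{\widehat u}(y)$, and the chain rule gives $\|D^2E\|\le\Lambda_1:=4\Lambda Z^4$. Put $\gamma=Z^{-8}/3$.

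*States where $E$ and $DE$ are both small.* Suppose $x\in\mathbb S$, $\|E(x)\|\le\varepsilon$, and $\|DE(x)\|\le\gamma$. Summing over an orthonormal basis $v_1,\dots,v_n$ of $\mathbb R^n$,

$$\int_0^T\|Dw(\Phi_t(x))\|^2dt\le Z^2\sum_{i=1}^n\|DE(x)v_i\|^2\le Z^2n\gamma^2 .$$

Take $r=\gamma/\Lambda$. By Taylor's formula, $|w|$ is bounded on $B(\Phi_t(x),r)$ by

$$h(t)=|w(\Phi_t(x))|+\|Dw(\Phi_t(x))\|\,r+\Lambda Zr^2 .$$

Thus

$$\|h\|_{L^2}\le\varepsilon+Z^2\gamma r+\Lambda Z^2r^2.$$

Each of the three terms is at most $rZ^{-6}/3$, the first by (9). Lemma 3 shows that $\widehat u$ succeeds at $x$.

*States where $E$ is small but $DE$ is not.* It remains to bound the probability of

$$\mathbb A=\{x\in\mathbb S:\ \|E(x)\|\le\varepsilon,\ \|DE(x)\|>\gamma\}.$$

Put $\ell=\sqrt{\varepsilon/\Lambda_1}\le Z^{-21}$. Let $B$ be a ball of radius $\ell$ containing a point $x\in\mathbb A$. Choose a unit vector $v\in L^2$ for which $a=DE(x)^*v$ has $|a|>\gamma$. Every $y\in\mathbb A\cap B$ lies in $B_x$ and satisfies

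$$|a\cdot(y-x)|\le\|E(y)\|+\|E(x)\|+\tfrac{\Lambda_1}2(2\ell)^2\le4\varepsilon .$$

So $\mathbb A\cap B$ lies in a slab of width $8\varepsilon/\gamma$.

A ball contains the double cone over its equatorial section. Each hyperplane section of $B$ therefore has area at most $n|B|/(2\ell)$. It follows that

$$\frac{|\mathbb A\cap B|}{|B|}\le\frac{4n\varepsilon}{\gamma\ell}=24nZ^{10}\sqrt{\varepsilon\Lambda}\le24Z^{-8}.$$

This bound also holds trivially for balls that miss $\mathbb A$.

By (C4), $\rho_0(y)\le2\rho_0(z)$ whenever $y\in\mathbb A$ and $|z-y|<\ell$. Fubini's theorem now gives

$$\mathbb P[x_0\in\mathbb A]\le2\int\rho_0(z)\frac{|\mathbb A\cap B(z,\ell)|}{|B(z,\ell)|}\,dz\le48Z^{-8}\le\frac\eta2 .$$

Adding $\mathbb P[x_0\notin\mathbb S]\le\eta/4$ completes the proof. ∎

### D. PROOF OF THEOREM 3

Put $r=\sigma/n$. For $x\in\mathbb S$, let $g(t,x)$ be the average of $|\mathcal N-u^*|^2$ over $B(\Phi_t(x),\sigma+r)$. This ball lies in $\Phi_t(B_x)$.

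*Small local error implies success.* Let $y\in B(\Phi_t(x),r)$. This point lies on an optimal trajectory from $\mathbb X$, so $u^*(y)$ satisfies (3). The projection in (10) therefore does not increase the distance to $u^*(y)$.

By symmetry of the ball, the average of $u^*$ over $B(y,\sigma)$ is within $Z\sigma^2/2$ of $u^*(y)$. Also $B(y,\sigma)\subset B(\Phi_t(x),\sigma+r)$, and the ratio of their volumes is $(1+1/n)^n\le3$. Allowing a further error $\sigma^2$ in the computed average, the Cauchy-Schwarz inequality gives

$$|\widehat u(y)-u^*(y)|\le h(t):=\sqrt{3g(t,x)}+Z\sigma^2 .$$

If $\int_0^Tg(t,x)\,dt\le\sigma^4$, then $\|h\|_{L^2}\le2Z^2\sigma^2\le rZ^{-6}$. Lemma 3 then gives success at $x$.

*Test error controls local error.* Fix $t$, and let $\mathbb O=\bigcup_{x\in\mathbb S}B_x$. The map $\Phi_t$ is injective on $\mathbb O$. Indeed, the point $\Phi_t(y)$ determines its costate $\nabla V(\Phi_t(y))$, and the backward Hamiltonian flow then determines $y$. The image under $\Phi_t$ of $\rho_0$ restricted to $\mathbb O$ therefore has density

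$$\rho_t(\Phi_t(y))=\rho_0(y)/|\det D\Phi_t(y)|.$$

On each $B_x$, the logarithm of the right side has Lipschitz constant at most $\Gamma+nZ^2\le2Z^3$. Since $\Phi_t^{-1}$ is $Z$-Lipschitz on $B(\Phi_t(x),2\sigma)$,

$$\rho_t(\Phi_t(x))\le e^{4Z^4\sigma}\rho_t(z)\le2\rho_t(z)\qquad\text{for }x\in\mathbb S,\ z\in B(\Phi_t(x),2\sigma).$$

A change of variables and Fubini's theorem give

$$\int_{\mathbb S}g(t,x)\rho_0(x)\,dx\le2\int_{\Phi_t(\mathbb O)}|\mathcal N-u^*|^2\rho_t\,dz\le2\,\mathbb E|\mathcal N(x(t))-u(t)|^2 .$$

Integrate in $t$ and apply Markov's inequality. The states $x\in\mathbb S$ with $\int_0^Tg\,dt>\sigma^4$ have probability at most $2\mathcal E(\mathcal N)/\sigma^4$. Adding $\mathbb P[x_0\notin\mathbb S]$ completes the proof. ∎

### E. PROOF OF THEOREM 4

The construction uses a tiny error to push the state into a rare set. It then passes the state through coarser and coarser rare sets, where larger errors go unnoticed by the test.

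*The problem.* Here $V=|x|^2$ and $u^*=-x$. Write $x=(s,y)\in\mathbb R\times\mathbb R^{d}$ with $d=n-1$, and put $z=y/s$ for $s>0$. Optimal trajectories keep $z$ constant.

Sample $s$ uniformly from $[3,4]$ and, independently, $z$ uniformly from $[0,1]^d$. Then $\rho_0=s^{-d}$ on its support, and (C4) holds with a constant $O(n)$. Take $\Omega=\{|x|^2<1/8\}$ and $T=O(\log n)$. The linearized equations have bounded coefficients, so $\Gamma\le n^c$.

*The feedback.* Choose smooth functions as follows.

- The function $g$ is $1$-periodic, with $g(\zeta)=-\zeta$ for $|\zeta|\le\frac12-\frac1{8n^2}$. It satisfies $|g|\le1$, and its first two derivatives are bounded by a fixed power of $n$.
- The function $\varphi$ is $1$-periodic with values in $[0,1]$. It equals $1$ for $|\zeta|\le\frac{11}{30}$ and $0$ for $\frac25\le|\zeta|\le\frac12$.
- The function $a\ge0$ is supported in $(0,1)$ and has integral $\log5$.
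- The function $b$ has values in $[0,1]$, is supported in $(1,2)$, and has $b(3/2)=1$.

Let $h_j=3^{j-k}$ for $1\le j\le k$. Put $\chi_1=1$, and $\chi_j(z)=\prod_{i=1}^d\varphi(z_i/h_j)$ for $j\ge2$. With $\theta=k(3-s)$, define

$$w_i(\theta,z)=\sum_{j=1}^k a(\theta-j+1)\,h_j\,g(z_i/h_j)\,\chi_j(z),$$

$$\widehat u(x)=-\big(1-b(s)\chi_k(z)\big)x+\big(0,\ ks^2w(\theta,z)\big).$$

This equals $-x$ for $s\notin(1,3)$, and we use that formula for $s\le0$ as well.

Each differentiation of the $j$th summand costs at most a polynomial in $nk$ times $h_j^{-1}$. The summand carries a factor $h_j$, and $h_k=1$. This proves assertion 1.

*Test error.* Since $1/h_j$ is an integer, $\chi_j(z)\ne0$ has probability at most $(4/5)^d$ for each $j\ge2$. Outside the union of these events, only the term $j=1$ contributes to the error on the optimal trajectory. Its size is $O(k\sqrt n\,3^{-k})$.

On the union, the error is at most polynomial in $nk$. An optimal trajectory spends time $\log3$ in $1<s<3$. This proves assertion 2.

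*Closed loop behavior.* While $2\le s\le3$ we have $\dot s=-s$ and $dz/d\theta=w$. Call $j-1\le\theta\le j$ stage $j$. In this stage, call the signed distance from $z_i/h_j$ to the nearest integer the offset of $z_i$. If all offsets are in the linear range of $g$ and $\chi_j=1$ throughout, the stage shrinks them monotonically by a factor of $5$.

With probability at least $1-d/(4n^2)\ge1-1/n$, all initial offsets are in the linear range. After stage 1 they are then at most $1/10$ in absolute value.

Suppose this holds after stage $j-1$. Since $h_j=3h_{j-1}$, the offsets at the start of stage $j$ are at most $\frac13+\frac1{30}=\frac{11}{30}$. So they are in the linear range, and $\chi_j=1$ throughout the stage. They end at most $\frac{11}{150}<\frac1{10}$.

By induction, $\chi_k(z)=1$ when $s=2$. From then on $z$ is constant and $\dot s=-(1-b(s))s$. Thus $s$ decreases to a limit that is at least $3/2$, and the state converges to a nonzero equilibrium. This proves assertion 3. ∎
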